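# The Optimal Sampling Density over All Sampling Schemes and All Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Panknin, Müller and Nakajima found the training density that minimizes the leading term of the *mean integrated squared error* (MISE) of *local polynomial smoothing* (LPS). Their theorem compares i.i.d. training sets for one estimator, whose isotropic bandwidths are supplied by an oracle. We prove that the same density is optimal among all sequential sampling schemes and all estimators, in the worst case over the functions of a given local complexity. The result holds in every dimension, for every real smoothness $\alpha>0$, and for complexity that depends on both location and direction. We obtain the exact minimax constant and a quadratic penalty for deviating from the density. A two-batch procedure attains the constant without knowing the smoothness, the complexity or the noise level. The constant is strictly below the optimized oracle constant of LPS, for every odd order and every nonnegative radial kernel.

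**Highlights**

- The exact minimax MISE of active regression with inhomogeneous, non-isotropic complexity is determined.
- The closed-form density is shown to be necessary as well as sufficient.
- One data-driven procedure is optimal for all smoothness orders, complexities and noise levels at once.

## 1. Introduction

When labels are expensive, a learner who may choose the inputs should decide where they are most useful. In regression, three local quantities bear on this decision: the test density $q$, the noise variance $v$, and the roughness of the regression function $f$.

Panknin, Müller and Nakajima (2021, Theorem 10) quantified their joint effect for LPS of odd order $Q$ on a compact set $\mathcal X\subset\mathbb R^d$. Put $\alpha=Q+1$. Let $f\in\mathcal C^\alpha$ have a leading bias term that is nonzero almost everywhere, and let $q,v$ be continuous and positive. With locally optimal isotropic bandwidths, the leading term of the MISE is minimized by the training density

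$$p_{\rm Opt}(x)\ \propto\ [\mathfrak C(x)\,q(x)]^{\frac{2\alpha+d}{4\alpha+d}}\;v(x)^{\frac{2\alpha}{4\alpha+d}},\tag{1}$$

where $\mathfrak C$ is the *local function complexity* (LFC) of $f$. Their theorem leaves three questions open.

- **Other schemes and models.** Can a sequential scheme or another estimator do better? The transfer of (1) to other models is supported by experiments only, also in the sequel by Panknin et al. (2023).
- **Unknown ingredients.** Can the optimal error be reached when $\alpha$, $\mathfrak C$ and $v$ must be learned from the same label budget?
- **Non-isotropy.** What replaces $\mathfrak C$ when roughness depends on direction and $\alpha$ is arbitrary?

Sharp results over all sequential designs are known for univariate Sobolev balls (Golubev, 1992; Efromovich, 2007, 2008). A ball constrains only the total roughness, so the resulting designs contain no complexity factor.

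We answer all three questions in a minimax formulation. Since (1) depends on $f$ only through its local roughness, we take the worst case over the functions that are, up to a vanishing tolerance, nowhere rougher than a given profile. Theorem 6 shows that the best MISE of any scheme is then asymptotic to

$$K\left(\int_{\mathcal X}[\mathfrak C q]^{\frac{2\alpha+d}{4\alpha+d}}\,v^{\frac{2\alpha}{4\alpha+d}}\,dx\right)^{\frac{4\alpha+d}{2\alpha+d}}n^{-\frac{2\alpha}{2\alpha+d}},$$

with an explicit constant $K=K(\alpha,d)$, and that (1) is the only efficient allocation. The passage from one fixed function to a worst case changes the criterion. Section 4.1 shows that the fixed-function criterion degenerates once all training sets or all estimators are admitted.

Section 2 contains the main theorem, and Section 3 constructs and analyzes the procedure. We discuss the criterion and related work in Section 4 and conclude in Section 5. Three longer arguments are given in the appendices.

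## 2. Analyzing Optimal Training over All Schemes

We write $\mathcal Ff(\xi)=\int f(x)e^{-i\xi\cdot x}dx$, $\langle\xi\rangle=1+|\xi|$ and $u_\xi=\xi/|\xi|$. The uniform probability measure on the sphere $\mathbb S^{d-1}$ is $du$, and $\iint$ denotes integration over $\mathcal X\times\mathbb S^{d-1}$. Constants $C$ do not depend on $n$, and "polylog" stands for a bound $C(\log n)^C$.

### 2.1 Preliminaries

The input space $\mathcal X\subset\mathbb R^d$ is compact, with positive volume and a boundary of measure zero. The test density $q\ge0$ and the noise variance $v>0$ are continuous on $\mathcal X$.

A *scheme* chooses $x_1,\dots,x_n\in\mathcal X$ successively, using past observations and independent randomness. It observes $y_i=f(x_i)+\varepsilon_i$ and returns an estimate $\hat f$. Given the past and $x_i$, the law of $\varepsilon_i$ depends only on $x_i$. It has mean zero, variance $v(x_i)$ and a uniformly bounded fourth moment. We put

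$$\|g\|_q^2=\int_{\mathcal X} g^2q,\qquad {\rm MISE}(f)=\mathbb E_f\|\hat f-f\|_q^2,\qquad \nu_n=\frac1n\sum_{i=1}^n\delta_{x_i}.$$

Fix $\alpha>0$, and let $\gamma=\frac{2\alpha}{2\alpha+d}$ and $h_n=n^{-1/(2\alpha+d)}$. Thus $h_n^{2\alpha}=(nh_n^d)^{-1}=n^{-\gamma}$. With $\omega_d$ the volume of the unit ball, define

$$V_k=\frac1{(2\pi)^d}\int_{\mathbb R^d}(1-|\zeta|^\alpha)_+^k\,d\zeta=\frac{\omega_d}{(2\pi)^d}\prod_{i=1}^k\frac{i\alpha}{i\alpha+d},\qquad K=\frac{V_1^\gamma}{(1-\gamma)^{1-\gamma}},\qquad \kappa=\frac{V_3}{V_1}.$$

Note that $V_2=\gamma V_1$ and $0<\kappa<\gamma$. For $b,c>0$, differentiation gives the bias–variance trade-off

$$\min_{\sigma>0}\{\sigma^{2\alpha}b^2+V_2c\,\sigma^{-d}\}=Kb^{2(1-\gamma)}c^\gamma=V_1c\,\sigma_*^{-d},\qquad \sigma_*^{2\alpha+d}=\frac{(V_1-V_2)c}{b^2}.\tag{2}$$

A *test pair* $(\phi,a)$ consists of 1-Lipschitz functions $\phi:\mathcal X\to[0,1]$ and $a:\mathbb S^{d-1}\to[0,1]$, with $a$ even. Let $D_a$ be the Fourier multiplier with symbol $m_a(\xi)=a(u_\xi)|\xi|^\alpha$, so that $D_1=(-\Delta)^{\alpha/2}$. Then $\int\phi|D_af|^2$ measures the roughness of $f$ at the locations selected by $\phi$ and in the directions selected by $a$.

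We will use the bound

$$|m_a(\xi)-m_a(\zeta)|\le C|\xi|^{\alpha-1}\langle\xi-\zeta\rangle^{\alpha+1}\qquad(|\xi|\ge1,\ \zeta\in\mathbb R^d).\tag{3}$$

Indeed, on the ball $|\zeta-\xi|\le|\xi|/2$ the symbol is Lipschitz with constant $C|\xi|^{\alpha-1}$. Outside this ball, the left side is at most $3^\alpha|\xi-\zeta|^\alpha\le C|\xi-\zeta|^{\alpha+1}/|\xi|$.

Finally, let $\|f\|_\alpha^2=\|f\|_{L^2}^2+\|D_1f\|_{L^2}^2$. Let $\mathcal H^\alpha(M)$ be the set of Borel functions $f:\mathbb R^d\to\mathbb R$ with $\|f\|_\alpha\le M$ and $\sup|f|\le M$.

**Definition 1 (Complexity classes and LFC).** A *profile* is a function $b\ge0$ in $L^2(\mathcal X\times\mathbb S^{d-1})$ that is even in $u$. For $\delta>0$ and $M^2>\iint b^2$, let

$$\mathcal G_\delta(b)=\Big\{f\in\mathcal H^\alpha(M):\ \int_{\mathcal X}\phi\,|D_af|^2\le\iint\phi\,a^2b^2+\delta\ \text{ for all test pairs }(\phi,a)\Big\}.$$

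If $b$ does not depend on $u$, we also consider the larger class $\mathcal G^{\rm iso}_\delta(b)$, in which only $a\equiv1$ is tested. The LFC of the profile is

$$\mathfrak C(x)=\int_{\mathbb S^{d-1}}b(x,u)^{\frac{2d}{2\alpha+d}}\,du .$$

**Remark 2.** This extends the LFC of Panknin et al. (2021). Let $\alpha=Q+1$ be even, and let $f$ be $\mathcal C^\alpha$ near $\mathcal X$, extended with compact support. For $b=|\Delta^{\alpha/2}f|$ and large $M$, the function $f$ belongs to every $\mathcal G_\delta^{\rm iso}(b)$. The leading bias of LPS is a constant multiple of $\Delta^{\alpha/2}f$ (Appendix B), so $\mathfrak C$ is their asymptotic LFC up to a constant.

For a non-isotropic example, take $b(x,u)^2=|\Sigma(x)u|^{-2\alpha-d}$ with $\Sigma(x)$ positive definite. Then $\sigma_*\propto|\Sigma(x)u|$ in (2), which corresponds to a bandwidth matrix proportional to $\Sigma(x)$. The LFC is the reciprocal determinant $1/\det\Sigma(x)$.

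### 2.2 Minimax Optimal Sampling

We assume that $q\mathfrak C$ is not zero almost everywhere. Both factors may vanish on sets of positive measure. For a density $p$ on $\mathcal X$, define

$$J(p)=K\int_{\mathcal X} q\,\mathfrak C\,(v/p)^\gamma,\qquad J_{\rm Opt}=K\Big(\int_{\mathcal X}(q\,\mathfrak C\,v^\gamma)^{\frac1{1+\gamma}}\Big)^{1+\gamma},$$

where the integrand is zero wherever $q\mathfrak C=0$. The density (1) is proportional to $(q\mathfrak Cv^\gamma)^{1/(1+\gamma)}$. Hence

$$J(p)=J_{\rm Opt}\int p_{\rm Opt}^{1+\gamma}\,p^{-\gamma}\ \ge\ J_{\rm Opt}$$

by Jensen's inequality, with equality only for $p=p_{\rm Opt}$.

For a bandwidth function $\sigma(x,u)>0$, even in $u$, put

$$I(\sigma,p)=\iint q\,\Big[\sigma^{2\alpha}b^2+\frac{V_2\,v}{p\,\sigma^d}\Big].$$

**Lemma 3.** The infimum of $I(\sigma,p)$ over continuous positive $\sigma$ and continuous positive densities $p$ is $J_{\rm Opt}$. If $b$ does not depend on $u$, neither need $\sigma$.

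*Proof.* By (2), $I(\sigma,p)\ge J(p)$. Fix $p$, and truncate the pointwise minimizer $\sigma_*\in(0,\infty]$ to $[1/k,k]$. The bracket is unimodal in $\sigma$. As $k$ grows, it therefore decreases from its integrable value at $\sigma=1$ to its infimum. Each truncation is an almost everywhere limit of continuous even functions with values in $[1/k,k]$. Dominated convergence gives $\inf_\sigma I(\sigma,p)=J(p)$.

Now choose continuous densities $p_k\to p_{\rm Opt}$ almost everywhere. Dominated convergence gives
$$\lim_k J\big((1-\eta)p_k+\eta/|\mathcal X|\big)\le(1-\eta)^{-\gamma}J_{\rm Opt}.$$
Let $\eta\to0$. ∎

The next result, proved in Section 3, says that a single scheme competes with every pair $(\sigma,p)$.

**Proposition 4.** There is a sequence of two-batch schemes, depending only on $\mathcal X$ and $q$, with the following property. For all $\alpha,M,b,v$ and all $\sigma,p$ as in Lemma 3,

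$$\lim_{\delta\to0}\ \limsup_{n\to\infty}\ \sup_{f\in\mathcal G_\delta(b)}n^\gamma\,{\rm MISE}(f)\le I(\sigma,p).$$

If $b$ and $\sigma$ do not depend on $u$, the same holds for $\mathcal G_\delta^{\rm iso}(b)$.

Its counterpart, proved in Appendix A, bounds the error of any scheme in terms of the share of labels it spends in each cube. Let

$$g(t)=1-\gamma(t-1)+\kappa\frac{(t-1)^2}{t+1}.$$

**Lemma 5.** Let the noise be Gaussian. Let $A_1,\dots,A_N\subset\mathcal X$ be disjoint half-open cubes of side $\ell$ with $\underline q_j=\inf_{A_j}q>0$, and put $\underline v_j=\inf_{A_j}v$. Let $b_j$ be positive, continuous, even functions on $\mathbb S^{d-1}$. Suppose that $\tilde b=\sum_j1_{A_j}b_j$ satisfies

$$\iint(\tilde b^2-b^2)_+<\delta,\qquad\iint\tilde b^2<M^2.\tag{4}$$

Put $\Gamma_j=K\underline q_j\underline v_j^\gamma\int b_j^{2(1-\gamma)}du$. For any $p_1,\dots,p_N,\eta>0$ and all large $n$, there is a prior on $\mathcal G_\delta(b)$ under which every scheme satisfies

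$$n^\gamma\,\mathbb E\|\hat f-f\|_q^2\ \ge\ \sum_{j=1}^N\ell^d\,\Gamma_j\,p_j^{-\gamma}\;\mathbb E\,g\Big(\frac{\nu_n(A_j)}{\ell^dp_j}\Big)-\eta .$$

We compare probability measures on $\mathcal X$ by $\mathsf d(\nu,\nu')=\sup_\phi\int\phi\,d(\nu-\nu')$, where $\phi:\mathcal X\to[0,1]$ ranges over the 1-Lipschitz functions. This distance metrizes weak convergence. We can now give the main result.

**Theorem 6.** Let $d\ge1$ and $\alpha>0$, and let $b$ be a profile.

**(a) Attainment.** The schemes of Proposition 4, which use none of $\alpha,M,b,v$, satisfy

$$\lim_{\delta\to0}\ \limsup_{n\to\infty}\ \sup_{f\in\mathcal G_\delta(b)}n^\gamma\,{\rm MISE}(f)\le J_{\rm Opt}.\tag{5}$$

**(b) Optimality and stability.** Under Gaussian noise, for every $\delta>0$ and every sequence of schemes,

$$\liminf_{n\to\infty}\ \sup_{f\in\mathcal G_\delta(b)}\Big\{n^\gamma\,{\rm MISE}(f)-2\kappa J_{\rm Opt}\,\mathbb E_f\,\mathsf d(\nu_n,p_{\rm Opt})^2\Big\}\ \ge\ J_{\rm Opt}.$$

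In particular, $J_{\rm Opt}$ is the exact minimax constant.

**(c) Other densities.** Under Gaussian noise, if the inputs are i.i.d. with density $p$, then for every $\delta>0$ and all estimators,

$$\liminf_{n\to\infty}\ \sup_{f\in\mathcal G_\delta(b)}n^\gamma\,{\rm MISE}(f)\ \ge\ J(p).$$

If $b$ does not depend on $u$, all three statements also hold for $\mathcal G_\delta^{\rm iso}(b)$.

*Proof.* Part (a) follows from Lemma 3 and Proposition 4. For the lower bounds it suffices to treat the smaller class $\mathcal G_\delta(b)$.

For $\ell\to0$, take the cubes of the grid of side $\ell$ that lie in $\mathcal X$. Since $|\partial\mathcal X|=0$, we can choose the $b_j$ so that $\tilde b^2\to b^2$ in $L^1$. Then discard the cubes with $\underline q_j=0$. Condition (4) holds for small $\ell$. Using $|s^r-t^r|\le|s-t|^r$ for $0<r<1$, we also get

$$\sum_j\Gamma_j1_{A_j}\to Kq\,\mathfrak C\,v^\gamma\quad\text{in }L^1(\mathcal X).\tag{6}$$

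For (b), take $p_j\propto\Gamma_j^{1/(1+\gamma)}$, normalized so that the numbers $\pi_j=\ell^dp_j$ sum to one. Then
$$\ell^d\Gamma_jp_j^{-\gamma}=J_\ell\,\pi_j,\qquad J_\ell=\Big(\sum_j\ell^d\Gamma_j^{1/(1+\gamma)}\Big)^{1+\gamma}.$$
By (6), $J_\ell\to J_{\rm Opt}$, and $\tilde p=\sum_jp_j1_{A_j}$ tends to $p_{\rm Opt}$ in $L^1$.

Write $\hat\pi_j=\nu_n(A_j)$, $\hat\pi_0=1-\sum_{j\ge1}\hat\pi_j$ and $\pi_0=0$. Put $T=\frac12\sum_{j\ge0}|\hat\pi_j-\pi_j|$. Using $\gamma\ge\kappa$ and then the Cauchy–Schwarz inequality,

$$\sum_{j\ge1}\pi_j\,g\Big(\frac{\hat\pi_j}{\pi_j}\Big)=1+\gamma\hat\pi_0+\kappa\sum_{j\ge1}\frac{(\hat\pi_j-\pi_j)^2}{\hat\pi_j+\pi_j}\ \ge\ 1+2\kappa T^2 .$$

Replacing $\phi$ on each cube by its value at the center shows that
$$\mathsf d(\nu_n,p_{\rm Opt})\le T+\sqrt d\,\ell+\|\tilde p-p_{\rm Opt}\|_{L^1}.$$
Both $\mathsf d$ and $T$ are at most one. By Lemma 5, the prior mean of the expression in braces in (b) is therefore at least $J_{\rm Opt}-\eta-r_\ell$ for large $n$, where $r_\ell\to0$ does not depend on $n$ or on the scheme. Let $\eta,\ell\to0$.

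For (c), take $p_j=\ell+\ell^{-d}\int_{A_j}p$. The argument of $g$ then has mean at most one, so $\mathbb Eg\ge1$. Lemma 5 gives the lower bound $\sum_j\ell^d\Gamma_jp_j^{-\gamma}$. Along a subsequence $\ell\to0$, both (6) and $\sum_jp_j1_{A_j}\to p$ hold almost everywhere. Fatou's lemma gives $J(p)$. ∎

**Corollary 7 (Necessity of the density).** Let the noise be Gaussian, and let any sequence of schemes satisfy (5). Then there are $\delta_n\to0$ and $f_n\in\mathcal G_{\delta_n}(b)$ with

$$n^\gamma{\rm MISE}(f_n)\to J_{\rm Opt}\qquad\text{and}\qquad\mathbb E_{f_n}\mathsf d(\nu_n,p_{\rm Opt})^2\to0 .$$

If the inputs are chosen without using labels, then $\nu_n\to p_{\rm Opt}$ weakly in probability.

*Proof.* Let $\delta_n\to0$ slowly enough that (b) persists, and let $f_n$ attain its supremum up to $o(1)$. By (5), $\limsup n^\gamma{\rm MISE}(f_n)\le J_{\rm Opt}$, which forces both limits. If labels are not used, the law of $\nu_n$ does not depend on $f$. ∎

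We next compare constants in the setting of Panknin et al. (2021). Let $Q$ be odd, and take $\alpha,f,b$ as in the first part of Remark 2. Let $k$ be a bounded radial probability density with all moments finite. Let $k^*$ be the equivalent kernel of LPS of order $Q$, and put

$$R_Q=\int (k^*)^2,\qquad \mu=\frac1{\alpha!}\int z_1^\alpha\,k^*(z)\,dz .$$

The optimized leading term in their theorem is $J_{\rm LPS}\,n^{-\gamma}$, where

$$J_{\rm LPS}=\inf_p\int_{\mathcal X} q\,\inf_{\sigma>0}\Big\{\sigma^{2\alpha}\mu^2b^2+\frac{R_Q\,v}{p\,\sigma^d}\Big\}\,dx.$$

**Corollary 8 (Strict improvement on oracle LPS).** For every $d$, every odd $Q$ and every such $k$,

$$J_{\rm Opt}=\varrho^\gamma J_{\rm LPS},\qquad \varrho=\frac{V_2}{R_Q\,|\mu|^{d/\alpha}}<1 .$$

*Proof.* The identity follows from (2) after substituting $|\mu|^{1/\alpha}\sigma$ for $\sigma$. Appendix B proves $\mu\ne0$ and $\varrho<1$. ∎

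Thus, asymptotically, $\varrho n$ labels guarantee on the whole class the error that the oracle formula gives for $f$ with $n$ labels. For local linear smoothing with the Gaussian kernel, $R_1=(4\pi)^{-d/2}$ and $\mu=1/2$, so $\varrho=2^{d/2+1}/\Gamma(d/2+3)$:

| $d$ | 1 | 2 | 4 | 10 |
|---|---|---|---|---|
| $\varrho$ | 0.851 | 0.667 | 0.333 | 0.013 |

## 3. The Active Learning Procedure

The procedure spends a vanishing share of the labels on estimating local spectra and noise levels. It then minimizes an estimated risk jointly over the training density and the smoother. Throughout, $n$ is large, and

$$\epsilon=1/\log n,\qquad L=\epsilon(1+\epsilon),\qquad n_0=\lceil\epsilon n\rceil,\qquad n_1=n-2n_0 .$$

### 3.1 Localization and Treatment of the Boundary

For $j\in\mathbb Z^d$, let $U_j$ be the closed cube of side $L$ centered at $z_j=\epsilon j$. Choose smooth windows $0\le\psi_j\le1$, supported in $U_j$, with $\sum_j\psi_j^2=1$ and with derivatives of order $k$ bounded by $C_k\epsilon^{-2k}$. Tensor products of the sine and cosine of a smooth ramp on the overlaps have these properties.

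Put $S_j=U_j\cap\mathcal X$, keep only the cells with $|S_j|>0$, and let $\bar q_j=\max_{S_j}q$. A cell is *interior* if $U_j\subset\mathcal X$, and is a *boundary cell* otherwise. Every boundary cell meets $\partial\mathcal X$, a compact null set. Hence

$$\beta_n:=\epsilon+L^d\,\#\{\text{boundary cells}\}\to0 .$$

The functions $e_\xi=L^{-d/2}e^{i\xi\cdot x}$, $\xi\in(2\pi/L)\mathbb Z^d$, form an orthonormal basis of $L^2(U_j)$. Orthonormalize those with $|\xi|<n$ in $L^2(S_j)$, in order of increasing $|\xi|$. Call the results $e_{j\xi}$ and extend them by zero. In interior cells, $e_{j\xi}=e_\xi$ on $U_j$.

Divide the frequencies $|\xi|<n$ into *blocks* $B$. One block is $\{0\}$. The others are the intersections of the shells $(1+\epsilon)^t\le|\xi|<(1+\epsilon)^{t+1}$, $t\ge0$, with the cones over a partition of the sphere into $O(\epsilon^{-d})$ sets of diameter at most $\epsilon$. The numbers of cells and of blocks are polylog. Define

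$$\theta_{j\xi}=\int_{S_j}\psi_jf\,\overline{e_{j\xi}},\qquad E_{jB}=\sum_{\xi\in B}|\theta_{j\xi}|^2,\qquad T_j=\int_{S_j}\psi_j^2f^2-\sum_BE_{jB}.$$

### 3.2 Estimation of the Local Spectrum and Noise Variance

The pilot batch consists of two independent uniform samples from $\mathcal X$, each of size $n_0$. From sample $k\in\{1,2\}$, compute

$$\hat\theta^{(k)}_{j\xi}=\frac{|\mathcal X|}{n_0}\sum_iy_i\,\psi_j(x_i)\,\overline{e_{j\xi}(x_i)},\qquad\text{and set}\quad\hat E_{jB}={\rm Re}\sum_{\xi\in B}\hat\theta^{(1)}_{j\xi}\,\overline{\hat\theta^{(2)}_{j\xi}} .$$

In an interior cell, use the first sample to compute

$$\hat c_j=\frac{|\mathcal X|}{n_0L^d}\sum_{x_i\in U_j}y_i,\qquad \hat s_j=\frac{|\mathcal X|}{n_0L^d}\sum_{x_i\in U_j}y_i^2,\qquad\hat v_j=(\hat s_j-\hat c_j^2)_++\epsilon .$$

In a boundary cell, set $\hat c_j=0$ and $\hat v_j=\beta_n^{-1/2}$.

### 3.3 Algorithmic Summary

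A pair $(\lambda,\pi)$ is *feasible* if every $\lambda_{jB}\in\{0\}\cup[\epsilon,1]$ and $\pi$ is a probability vector with all $\pi_j\ge1/n$.

**Algorithm 1.** *Input:* $n$, $\mathcal X$, $q$.

1. Draw the pilot batch and compute $\hat E_{jB}$, $\hat c_j$ and $\hat v_j$.
2. Let $(\hat\lambda,\hat\pi)$ be a measurably chosen feasible minimizer of
$$\hat R(\lambda,\pi)=\sum_j\bar q_j\sum_B\Big[(1-\lambda_{jB})^2\hat E_{jB}+\lambda_{jB}^2\frac{|B|L^d\hat v_j}{n_1\pi_j}\Big].$$
3. Draw $n_1$ inputs i.i.d. from $\hat p=\sum_j\hat\pi_j1_{S_j}/|S_j|$ and query their labels.
4. From this second batch, compute
$$\tilde\theta_{j\xi}=\hat c_j\int_{S_j}\psi_j\overline{e_{j\xi}}+\frac1{n_1}\sum_i\frac{(y_i-\hat c_j)\,\psi_j(x_i)\,\overline{e_{j\xi}(x_i)}}{\hat p(x_i)} .$$
5. Put $\tilde g_j=\sum_B\hat\lambda_{jB}\sum_{\xi\in B}\tilde\theta_{j\xi}e_{j\xi}$. Return ${\rm Re}\sum_j\psi_j\tilde g_j$, clipped to $[-\log n,\log n]$.

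### 3.4 Analysis of the Procedure

In an interior cell, let $\bar f_j$ be the mean of $f$ over $U_j$, and put

$$\bar v_j=2\epsilon+L^{-d}\int_{U_j}\big[v+(f-\bar f_j)^2\big].$$

In a boundary cell, put $\bar v_j=\beta_n^{-1/2}$. Define

$$\bar R(\lambda,\pi)=\sum_j\bar q_j\Big[T_j+\sum_B(1-\lambda_{jB})^2E_{jB}+\sum_B\lambda_{jB}^2\frac{|B|L^d\bar v_j}{n_1\pi_j}\Big].$$

We call the first two terms in the bracket the bias and the last one the variance. The following inequality requires no smoothness of $f$.

**Lemma 9 (Joint oracle inequality).** For large $n$, uniformly over $\sup|f|\le M$,

$${\rm MISE}(f)\le\frac{1+\epsilon}{1-\epsilon}\,\min_{\text{feasible}}\bar R(\lambda,\pi)+\frac{\rm polylog}{n}.$$

*Proof.* Let $R$ be defined like $\bar R$, with $\hat v_j$ in place of $\bar v_j$.

*The pilot event.* Let $\mathcal E$ be the event that, in every interior cell, $\hat c_j$ and $\hat s_j$ are within $\epsilon^2$ of their means. Chebyshev's inequality gives $\mathbb P(\mathcal E^c)\le{\rm polylog}/n$. Because of the clipping, $\mathcal E^c$ contributes at most ${\rm polylog}/n$ to the MISE. On $\mathcal E$, for large $n$,

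$$\int_{S_j}\big[v+(f-\hat c_j)^2\big]\,|e_{j\xi}|^2\ \le\ \hat v_j\ \le\ \bar v_j .\tag{7}$$

In interior cells this holds because the left side is at most $\bar v_j-2\epsilon+\epsilon^4$, while $\hat v_j=\bar v_j-\epsilon+O(\epsilon^2)$. In boundary cells it holds because $\beta_n\to0$.

*The second batch.* Condition on a pilot batch in $\mathcal E$. Then $\tilde\theta_{j\xi}$ is unbiased for $\theta_{j\xi}$. Since $\hat p\ge\hat\pi_jL^{-d}$ on $S_j$, (7) bounds its variance by $L^d\hat v_j/(n_1\hat\pi_j)$. Almost everywhere on $\mathcal X$ we have $f=\sum_j\psi_j\cdot\psi_jf$. The Cauchy–Schwarz inequality therefore gives

$$|\hat f-f|^2\le\sum_j1_{S_j}|\tilde g_j-\psi_jf|^2 .$$

By orthonormality, the conditional MISE is at most $R(\hat\lambda,\hat\pi)$.

*The energy estimates.* Fix $j$ and $B$, and write $\hat\theta^{(k)}=\theta+Y_k$ in $\mathbb C^B$. The vectors $Y_1,Y_2$ are independent and centered. Orthonormality and the boundedness of $f^2+v$ give $\mathbb E|\langle Y_k,z\rangle|^2\le C|z|^2/n_0$ for all $z\in\mathbb C^B$. Since

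$$\hat E_{jB}-E_{jB}={\rm Re}\big(\langle Y_1,\theta\rangle+\langle\theta,Y_2\rangle+\langle Y_1,Y_2\rangle\big),$$

its second moment is at most $C(E_{jB}/n_0+|B|/n_0^2)$. Put

$$w_B=\epsilon^{d+1}|B|/n,\qquad Z_{jB}=\big(|\hat E_{jB}-E_{jB}|-\epsilon E_{jB}-\epsilon^3w_B\big)_+ .$$

The inequality $(s-t)_+\le s^2/(4t)$ gives $\mathbb EZ_{jB}\le C\epsilon^{-d-6}/n$.

*The comparison.* For $s,t\in\{0\}\cup[\epsilon,1]$,

$$|(1-s)^2-(1-t)^2|\le\min\big\{1,\ (1-s)^2+(1-t)^2,\ \epsilon^{-2}(s^2+t^2)\big\}.$$

We apply these three bounds to $Z_{jB}$, $\epsilon E_{jB}$ and $\epsilon^3w_B$, respectively. Note also that $w_B\le|B|L^d\hat v_j/(n_1\pi_j)$ for every feasible $\pi$. Since $(\hat\lambda,\hat\pi)$ minimizes $\hat R$, every feasible $(\lambda,\pi)$ satisfies

$$\begin{aligned}R(\hat\lambda,\hat\pi)-R(\lambda,\pi)&\le\sum_{j,B}\bar q_j\,\big|(1-\hat\lambda_{jB})^2-(1-\lambda_{jB})^2\big|\,|\hat E_{jB}-E_{jB}|\\&\le\epsilon\big[R(\hat\lambda,\hat\pi)+R(\lambda,\pi)\big]+\sum_{j,B}\bar q_jZ_{jB}.\end{aligned}$$

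Rearrange, use $R\le\bar R$ on $\mathcal E$, and take expectations. ∎

The next lemma shows that the windows add almost no energy at high frequencies. For all $\xi\in(2\pi/L)\mathbb Z^d$, let $f_{j\xi}=L^{-d/2}\mathcal F(\psi_jf)(\xi)$ be the Fourier coefficients of $\psi_jf$ on $U_j$.

**Lemma 10.** For every $a$ from a test pair, every $\rho\ge1$ and every $f$ with $\|f\|_\alpha<\infty$,

$$\sum_{|\xi|\ge\rho}m_a(\xi)^2|f_{j\xi}|^2\le\int\psi_j^2|D_af|^2+\frac{\rm polylog}{\rho}\,\|f\|_\alpha^2 .$$

*Proof.* Consider

$$r(\xi)=m_a(\xi)\mathcal F(\psi_jf)(\xi)-\mathcal F(\psi_jD_af)(\xi)=\frac1{(2\pi)^d}\int[m_a(\xi)-m_a(\zeta)]\,\mathcal F\psi_j(\xi-\zeta)\,\mathcal Ff(\zeta)\,d\zeta .$$

The derivative bounds give $|\mathcal F\psi_j(z)|\le{\rm polylog}\cdot\langle z\rangle^{-2\alpha-d-2}$. Combine this with (3) and $|\xi|^\alpha\le\langle\zeta\rangle^\alpha\langle\xi-\zeta\rangle^\alpha$. For $|\xi|\ge\rho$ we obtain

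$$|r(\xi)|\le\frac{\rm polylog}{\rho}\int\langle\xi-\zeta\rangle^{-d-1}\langle\zeta\rangle^\alpha|\mathcal Ff(\zeta)|\,d\zeta .$$

Both the integral of $\langle\xi-\zeta\rangle^{-d-1}$ over $\zeta$ and its sum over the lattice are uniformly bounded. By Cauchy–Schwarz,
$$L^{-d}\sum_{|\xi|\ge\rho}|r(\xi)|^2\le{\rm polylog}\cdot\rho^{-2}\|f\|_\alpha^2.$$
The claim follows from the triangle inequality in $\ell^2$, Parseval's identity for $\psi_jD_af$ on $U_j$, and $\|D_af\|_{L^2}\le\|f\|_\alpha$. ∎

*Proof of Proposition 4.* We evaluate $\bar R$ at one feasible pair. All $o(\cdot)$ terms are uniform over $\mathcal H^\alpha(M)$.

*Step 1: the pair.* Take $\pi_j$ proportional to $L^dp(z_j)$ in interior cells and to $L^d$ in boundary cells. The normalizing constant tends to one. For an interior cell, let

$$\Lambda_j(\zeta)=\big(1-\sigma(z_j,u_\zeta)^\alpha|\zeta|^\alpha\big)_+,\qquad\rho=h_n^{-1/2}.$$

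Set $\lambda_{jB}=1$ if $B$ contains a frequency with $|\xi|<\rho$. Otherwise set $\lambda_{jB}=\max_{\xi\in B}\Lambda_j(h_n\xi)$, raised to $\epsilon$ if it lies in $(0,\epsilon)$.

For boundary cells, let $\Omega$ be the smallest shell radius above $h_n^{-1}\beta_n^{-1/(4d)}$. Since $\beta_n\ge\epsilon$, we have $\Omega<n$ for large $n$. Set $\lambda_{jB}=1$ for blocks inside $|\xi|<\Omega$, and $\lambda_{jB}=0$ for the others.

*Step 2: interior bias.* Fix $\eta>0$. Lipschitz partitions of unity in $x$ and in $\pm u$ provide finitely many test pairs $(\phi_t,a_t)$ and constants $c_t\ge0$ such that

$$q\sigma^{2\alpha}+\eta\ \le\ W(x,u):=\sum_tc_t\,\phi_t(x)\,a_t(u)^2\ \le\ q\sigma^{2\alpha}+2\eta .$$

If $\sigma$ does not depend on $u$, we take $a_t\equiv1$.

For large $n$, we have $\bar q_j\sigma(z_j,u)^{2\alpha}\le W(z_j,u)$. Moreover $\Lambda_j(h_n\xi)=0$ for $|\xi|\ge n$, which accounts for $T_j$. The interior bias is therefore at most

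$$n^{-\gamma}\sum_tc_t\sum_{j\text{ interior}}\phi_t(z_j)\sum_{|\xi|\ge\rho}m_{a_t}(\xi)^2|f_{j\xi}|^2 .$$

Apply Lemma 10 and the bound $\sum_{j\text{ interior}}\phi_t(z_j)\psi_j^2\le(\phi_t+\sqrt dL)1_{\mathcal X}$. For $f$ in the class, $n^\gamma$ times the interior bias is at most

$$\sum_tc_t\int_{\mathcal X}\phi_t|D_{a_t}f|^2+o(1)\ \le\ \iint(q\sigma^{2\alpha}+2\eta)\,b^2+\delta\sum_tc_t+o(1).$$

*Step 3: interior variance.* A block containing $\xi$ has diameter at most $C\epsilon|\xi|$. Hence $\lambda_{jB}-\Lambda_j(h_n\xi)\to0$ uniformly in $j$, $B$ and $\xi\in B$. Both terms vanish when $h_n\xi$ lies outside a fixed ball. Riemann sums of mesh $2\pi h_n/L\to0$, followed by polar coordinates, give uniformly in $j$

$$\sum_B\lambda_{jB}^2|B|=\Big(\frac L{h_n}\Big)^d\Big[V_2\int\sigma(z_j,u)^{-d}du+o(1)\Big].$$

Each point lies in at most $2^d$ cubes $U_j$, so

$$\sum_{j\text{ interior}}\int_{U_j}(f-\bar f_j)^2\le\frac{2^{d-1}}{L^d}\int_{[-L,L]^d}\|f(\cdot+z)-f\|_{L^2}^2\,dz\le CM^2L^{2\min(\alpha,1)}\to0 .$$

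Thus $\bar v_j$ may be replaced by $v(z_j)$, and $n^\gamma$ times the interior variance tends to $\iint qV_2v/(p\sigma^d)$.

*Step 4: boundary cells.* The functions $e_{j\xi}$ with $|\xi|<\Omega$ span the restrictions to $S_j$ of the corresponding exponentials. The bias of cell $j$ is thus at most $\sum_{|\xi|\ge\Omega}|f_{j\xi}|^2$. By Lemma 10, the total boundary bias is at most $CM^2\Omega^{-2\alpha}=o(n^{-\gamma})$. The total boundary variance is at most

$$C\,\frac{\beta_n}{L^d}\cdot\frac{(L\Omega)^d\,\beta_n^{-1/2}}{n}\le C\beta_n^{1/4}n^{-\gamma}=o(n^{-\gamma}).$$

Insert Steps 2–4 into Lemma 9, whose remainder is $o(n^{-\gamma})$. Let $n\to\infty$, then $\delta\to0$, and finally $\eta\to0$. ∎

## 4. Discussion and Related Work

### 4.1 The Choice of the Objective

Panknin et al. (2021, Eqs. (3)–(4)) set out to minimize, over all training sets $\boldsymbol X_n$, the oracle objective

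$${\rm MISE}_Q(q\,|\,\boldsymbol X_n)=\int_{\mathcal X}\inf_{\sigma>0}{\rm MSE}_Q(x,\sigma\,|\,\boldsymbol X_n)\,q(x)\,dx .$$

Here ${\rm MSE}_Q$ is the conditional mean squared error of LPS with bandwidth $\sigma$. Their theorem optimizes the leading term for shrinking bandwidths. It does not extend to the exact objective, as the following example shows (Appendix C).

**Proposition 11.** Let $\mathcal X=[0,1]$, $q=v=1$ and $f(x)=x^{Q+1}$ with $Q$ odd, and use the Epanechnikov kernel. With $\alpha=Q+1$,

$$\inf_{\boldsymbol X_n}{\rm MISE}_Q(q\,|\,\boldsymbol X_n)=o(n^{-\gamma}).$$

The reason is that an oracle can choose a non-shrinking bandwidth whose bias is exactly zero. This effect is known in density estimation (Hazelton, 1998; Sain and Scott, 2002). Panknin et al. observe it at individual points in their appendix, where they exclude such bandwidths.

A fixed function also cannot rank arbitrary estimators at the scale $n^{-\gamma}$. For every fixed $f\in\mathcal H^\alpha(M)$, Algorithm 1 has $n^\gamma{\rm MISE}(f)\to0$. To see this, split $f$ into a Schwartz function and a remainder with small $\|\cdot\|_\alpha$. Apply Lemma 10 with order $\alpha+1$ to the first part and with order $\alpha$ to the second. The bias in Step 2 is then $o(n^{-\gamma})$ for every constant $\sigma$, and we may let $\sigma\to\infty$. This is the usual nonparametric superefficiency (Brown, Low and Zhao, 1997). The worst case over $\mathcal G_\delta(b)$ avoids both degeneracies and retains the local complexity.

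### 4.2 Related Work

**Designs for a fixed smoother.** Optimizing an asymptotic MISE over the design goes back at least to Müller (1984). Faraway (1990) and Zhao and Yao (2012) proposed sequential rules. Cheng, Hall and Titterington (1998) treated local linear curve estimation with locally optimal bandwidths, including a data-driven algorithm. Panknin et al. (2021) derived (1) for general $d$ and odd $Q$, and Panknin et al. (2023) carried it over to Gaussian process models without an optimality guarantee. The form of (1) is due to this line of work. Theorem 6 removes the restriction to a given smoother.

**Sharp minimax theory.** The closest results are those of Golubev (1992) and Efromovich (1996, 2007, 2008). Golubev showed that sequential designs do not improve on the equidistant design over a Sobolev ball. Efromovich obtained sharp bounds and adaptive designs for univariate heteroscedastic regression, with density proportional to $\sqrt v$.

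Sobolev balls correspond to one particular profile. Let $q>0$, and consider the functions in $\mathcal H^\alpha(M)$ with $\int_{\mathcal X}|D_1f|^2\le r^2<M^2$. Take

$$p\propto q^{1/(2\gamma)}v^{1/2},\qquad b^2=r^2p .$$

Then $p_{\rm Opt}=p$ and $q\sigma_*^{2\alpha}$ is constant. Step 2 needs only the test pair $(1,1)$, so the upper bound $J_{\rm Opt}$ holds on the whole ball. Theorem 6(b), applied to slightly smaller multiples of $b$, gives the matching lower bound. For $d=1$ and constant $q$, this recovers the $\sqrt v$ rule.

For other profiles, that rule can be arbitrarily inefficient. Let $q$ and $v$ be constant, and let $b$ be constant on a fraction $\tau$ of $\mathcal X$ and zero elsewhere. The $\sqrt v$ rule samples uniformly. By Theorem 6(a) and (c), every estimator then needs asymptotically at least $1/\tau$ times as many labels as Algorithm 1.

**Results on rates.** Castro, Willett and Nowak (2005) and Bull (2013) show that active sampling can improve convergence rates on certain spatially inhomogeneous classes. Li and Zhang (2026) obtain rate-optimal bounds with a two-stage design based on the estimated noise level. These works do not give exact constants, and our theorem does not cover their rate improvements.

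**Origin of the tools.** The filter $(1-|\zeta|^\alpha)_+$ and the Gaussian prior are Pinsker's (1980). Blockwise adaptation is due to Efromovich and Pinsker (1984); see Tsybakov (2009) for weakly geometric blocks. It is a classical fact of Bayesian design that a Gaussian posterior covariance depends on the data only through the inputs. Resolving energy by location and direction follows the H-measures of Tartar (1990) and Gérard (1991), and Lemma 10 is a standard type of commutator estimate. To our knowledge, the minimax constant for a general profile, its attainment when the profile is unknown, and the stability bound in Theorem 6(b) are new.

## 5. Conclusion and Outlook

For functions of prescribed local complexity, the density (1) is optimal regardless of the model. No sequential scheme and no estimator improves on the constant $J_{\rm Opt}$, every efficient scheme reproduces the density along a least favorable sequence, and two batches suffice to attain the constant adaptively.

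The results are asymptotic, and the lower bounds assume Gaussian noise. Algorithm 1 was designed for the proof, and we make no claim about its running time or its behavior at moderate sample sizes. Our non-isotropic density has the form conjectured in the appendix of Panknin et al. (2021). That conjecture concerns oracle local linear smoothing of indefinite functions, and we do not decide it. We also leave open the exact constant at $\delta=0$, where the isotropic constraint becomes the pointwise bound $|D_1f|\le b$.

## References

- Brown, L. D., Low, M. G., Zhao, L. H. (1997). Superefficiency in nonparametric function estimation. *Ann. Statist.* 25.
- Bull, A. D. (2013). Spatially-adaptive sensing in nonparametric regression. *Ann. Statist.* 41.
- Castro, R., Willett, R., Nowak, R. (2005). Faster rates in regression via active learning. *NIPS* 18.
- Cheng, M.-Y., Hall, P., Titterington, D. M. (1998). Optimal design for curve estimation by local linear smoothing. *Bernoulli* 4, 3–14.
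- Efromovich, S. (1996). On nonparametric regression for iid observations in a general setting. *Ann. Statist.* 24, 1126–1144.
- Efromovich, S. (2007). Sequential design and estimation in heteroscedastic nonparametric regression. *Sequential Anal.* 26.
- Efromovich, S. (2008). Optimal sequential design in a controlled non-parametric regression. *Scand. J. Statist.* 35.
- Efromovich, S., Pinsker, M. S. (1984). A learning algorithm for nonparametric filtering. *Autom. Remote Control* 45.
- Faraway, J. J. (1990). Sequential design for the nonparametric regression of curves and surfaces. *Computing Science and Statistics* 22, 104–110.
- Gérard, P. (1991). Microlocal defect measures. *Comm. Partial Differential Equations* 16.
- Golubev, G. K. (1992). Sequential experimental design for nonparametric estimation of smooth regression functions. *Probl. Peredachi Inf.* 28(3), 76–79.
- Hazelton, M. L. (1998). Bias annihilating bandwidths for kernel density estimation at a point. *Statist. Probab. Lett.* 38.
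- Li, S., Zhang, L. (2026). Personalizing black-box models for nonparametric regression with minimax optimality. arXiv:2601.01432.
- Müller, H.-G. (1984). Optimal designs for nonparametric kernel regression. *Statist. Probab. Lett.* 2.
- Panknin, D., Müller, K.-R., Nakajima, S. (2021). Optimal sampling density for nonparametric regression. arXiv:2105.11990.
- Panknin, D., Chmiela, S., Müller, K.-R., Nakajima, S. (2023). Local function complexity for active learning via mixture of Gaussian processes. *Trans. Mach. Learn. Res.*; arXiv:1902.10664.
- Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* 16.
- Sain, S. R., Scott, D. W. (2002). Zero-bias locally adaptive density estimators. *Scand. J. Statist.* 29.
- Tartar, L. (1990). H-measures, a new approach for studying homogenisation, oscillations and concentration effects in partial differential equations. *Proc. Roy. Soc. Edinburgh A* 115.
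- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.
- Zhao, Z., Yao, W. (2012). Sequential design for nonparametric inference. *Canad. J. Statist.* 40, 362–377.

## Appendix A. A Bayes Bound for Sequential Schemes

*Proof of Lemma 5.* The cubes, the $b_j$ and the $p_j$ are fixed throughout. We also fix $\tau\in(0,1)$, to be chosen small at the end.

*Step 1: the prior.* Let $\sigma_j(u)$ be the minimizer in (2) for $b=b_j(u)$ and $c=\underline v_j/p_j$. Put

$$\Lambda_j(\zeta)=\big(1-\sigma_j(u_\zeta)^\alpha|\zeta|^\alpha\big)_+\,1\{\sigma_j(u_\zeta)|\zeta|\ge\tau\},\qquad\lambda_{j\xi}=\Lambda_j(h_n\xi).$$

Sums over $\xi$ run over the points of $(2\pi/\ell)\mathbb Z^d$ with $\lambda_{j\xi}>0$. This set is symmetric. It has $O(h_n^{-d})$ elements, each of length of order $h_n^{-1}$.

For each pair $\pm\xi$, let $\varphi_\xi$ and $\varphi_{-\xi}$ be $\sqrt{2\ell^{-d}}\cos(\xi\cdot x)$ and $\sqrt{2\ell^{-d}}\sin(\xi\cdot x)$. These functions are orthonormal on $A_j$, and

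$$\varphi_\xi^2+\varphi_{-\xi}^2=2\ell^{-d}.\tag{8}$$

Choose smooth $0\le\chi_j\le1$, compactly supported in the interior of $A_j$, with $\int_{A_j}(1-\chi_j^2)\le\tau^{\alpha+1}\ell^d$. Let

$$f=\sum_j\chi_jG_j,\qquad G_j=\sum_\xi\theta_{j\xi}\varphi_\xi,\qquad\theta_{j\xi}\sim\mathcal N(0,s_{j\xi}),\qquad s_{j\xi}=\frac{\underline v_j}{np_j}\cdot\frac{\lambda_{j\xi}}{1-\lambda_{j\xi}},$$

with independent coefficients. Since $1-\lambda_{j\xi}\ge\tau^\alpha$, there is a constant $C$ independent of $\tau$ with

$$s_{j\xi}\le C\tau^{-\alpha}n^{-1},\qquad\sum_\xi s_{j\xi}\le C\tau^{-\alpha}n^{-\gamma}.\tag{9}$$

*Step 2: the prior concentrates on $\mathcal G_\delta(b)$.* Fix a test pair $(\phi,a)$. On the support of $\Lambda_j$ we have $|\zeta|^{2\alpha}=\sigma_j^{-2\alpha}(1-\Lambda_j)^2$. Riemann sums, polar coordinates and (2) give

$$\lim_{n\to\infty}\sum_\xi s_{j\xi}m_a(\xi)^2\le\ell^d\,\frac{\underline v_j}{p_j}(V_1-V_2)\int a^2\sigma_j^{-2\alpha-d}du=\ell^d\int a^2b_j^2\,du.\tag{10}$$

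Let $F_a=\sum_j\chi_j\sum_\xi m_a(\xi)\theta_{j\xi}\varphi_\xi$. By (3), the evenness of $m_a$ and the rapid decay of $\mathcal F\chi_j$,

$$\|D_a(\chi_j\varphi_\xi)-m_a(\xi)\chi_j\varphi_\xi\|_{L^2}=O(|\xi|^{\alpha-1}).$$

Independence and (9) then give $\mathbb E\|D_af-F_a\|_{L^2}^2=O(h_n^2)$.

The integral $\int\phi F_a^2$ is a quadratic form in the independent Gaussian variables $m_a(\xi)\theta_{j\xi}$, with a matrix of operator norm at most one. Its variance is thus at most $2\sum_{j,\xi}s_{j\xi}^2m_a(\xi)^4=O(h_n^d)$. By (8) and (10), its mean is at most $\iint\phi a^2\tilde b^2+o(1)$. Consequently,

$$\int_{\mathcal X}\phi|D_af|^2\le\iint\phi\,a^2\tilde b^2+o_P(1),\qquad\|f\|_\alpha^2\le\iint\tilde b^2+o_P(1).\tag{11}$$

The second bound uses $\phi=a=1$, the fact that $F_1$ is supported in $\mathcal X$, and (9).

The test pairs are totally bounded in the supremum norm. On $\{\|f\|_\alpha\le M\}$, both integrals in the first bound are uniformly Lipschitz in $(\phi,a)$. A finite net therefore makes that bound uniform over all test pairs.

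It remains to control $\sup|f|$. Nikolskii's inequality states that a trigonometric polynomial $G$ of degree at most $D$ on a fixed torus satisfies $\|G\|_\infty\le CD^{d/k}\|G\|_{L^k}$. By (8), (9) and Gaussian moments, $\mathbb E\|G_j\|_{L^k(A_j)}=O(h_n^\alpha)$. Taking $k>d/\alpha$ gives $\sup|f|=o_P(1)$. Together with (4) and (11), this proves $\mathbb P(f\in\mathcal G_\delta(b))\to1$.

*Step 3: the posterior variance.* Condition on the randomness of the scheme. Its rules for choosing inputs contribute no factor involving $\theta$ to the likelihood. The posterior is therefore Gaussian, and the precision matrix of $(\theta_{j\xi})_\xi$ is

$$P_j={\rm diag}(s_{j\xi}^{-1})+\sum_{x_i\in A_j}\frac{\chi_j(x_i)^2}{v(x_i)}\,\varphi(x_i)\varphi(x_i)^\top,\qquad\varphi=(\varphi_\xi)_\xi .$$

Put $t_j=\nu_n(A_j)/(\ell^dp_j)$, which is bounded. Write $\lambda=\lambda_{j\xi}$. By (8), the mean of the diagonal entries of $P_j$ at $\xi$ and $-\xi$ is at most
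$$\frac{np_j}{\underline v_j}\Big(\frac{1-\lambda}\lambda+t_j\Big).$$
We have $(P_j^{-1})_{\xi\xi}\ge1/(P_j)_{\xi\xi}$, and $s\mapsto1/s$ is convex. Hence

$${\rm tr}\,P_j^{-1}\ \ge\ \frac{\underline v_j}{np_j}\sum_\xi\frac{\lambda_{j\xi}}{1+\lambda_{j\xi}(t_j-1)} .$$

For $0<\lambda<1$ and $t\ge0$,

$$\frac\lambda{1+\lambda(t-1)}=\lambda-\lambda^2(t-1)+\frac{\lambda^3(t-1)^2}{1+\lambda(t-1)}\ \ge\ \lambda-\lambda^2(t-1)+\lambda^3\frac{(t-1)^2}{t+1}.$$

For $k=1,2,3$, Riemann sums give
$$h_n^d\sum_\xi\lambda_{j\xi}^k\to\ell^d\,\big(V_k+O(\tau^d)\big)\int\sigma_j^{-d}du.$$
By (2), $\underline q_j(\underline v_j/p_j)V_1\int\sigma_j^{-d}du=\Gamma_jp_j^{-\gamma}$. Recalling that $V_2/V_1=\gamma$ and $V_3/V_1=\kappa$, we obtain, uniformly over all data sets,

$$n^\gamma\,\underline q_j\,{\rm tr}\,P_j^{-1}\ \ge\ \ell^d\,\Gamma_j\,p_j^{-\gamma}\,g(t_j)-C\tau^d-o(1).$$

The posterior expected loss of any estimate is at least

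$$\sum_j\underline q_j\int_{A_j}\chi_j^2\,\varphi^\top P_j^{-1}\varphi\,dx .$$

Without the factor $\chi_j^2$, the integral equals ${\rm tr}\,P_j^{-1}$. Since $P_j^{-1}\preceq{\rm diag}(s_{j\xi})$, equations (8) and (9) show that this factor removes at most $\tau^{\alpha+1}\sum_\xi s_{j\xi}\le C\tau n^{-\gamma}$. So, under the Gaussian prior, every scheme satisfies

$$n^\gamma\,\mathbb E\|\hat f-f\|_q^2\ge\sum_j\ell^d\,\Gamma_j\,p_j^{-\gamma}\,\mathbb E\,g(t_j)-C\tau-o(1),\tag{12}$$

where $C$ does not depend on $\tau$.

*Step 4: conditioning the prior.* By (9), $n^\gamma\sum_{j,\xi}\theta_{j\xi}^2$ has bounded mean and vanishing variance. Hence $n^\gamma\|f\|_q^2$ has a bounded second moment. Moreover, for a suitable constant $C_\tau$, the event

$$\mathcal A=\{f\in\mathcal G_\delta(b),\ \|f\|_q^2\le C_\tau n^{-\gamma}\}$$

has probability tending to one.

Let $\check f$ be the projection of $\hat f$ onto the ball $\|\cdot\|_q^2\le C_\tau n^{-\gamma}$. On $\mathcal A$, projecting does not increase the loss. By Cauchy–Schwarz, $n^\gamma\mathbb E[\|\check f-f\|_q^2\,1_{\mathcal A^c}]=o(1)$. Therefore

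$$n^\gamma\,\mathbb E\big[\|\hat f-f\|_q^2\,\big|\,\mathcal A\big]\ge n^\gamma\,\mathbb E\|\check f-f\|_q^2-o(1).$$

Apply (12) to $\check f$. Since $g(t_j)$ is bounded, conditioning on $\mathcal A$ changes its mean by $o(1)$. All error terms are uniform over schemes. With $C\tau<\eta$, the Gaussian prior conditioned on $\mathcal A$ proves the lemma. ∎

## Appendix B. The Constant of Local Polynomial Smoothing

We complete the proof of Corollary 8. Write $\alpha=Q+1=2r$. The equivalent kernel $k^*$ is the unique product of $k$ with a polynomial of degree at most $Q$ such that $\int\mathfrak p\,k^*=\mathfrak p(0)$ for all polynomials $\mathfrak p$ of degree at most $Q$.

By uniqueness, $k^*$ is radial, so $k^*(z)=P(|z|^2)k(z)$ with $\deg P\le r-1$. It follows that

$$\frac1{\alpha!}\int(\xi\cdot z)^\alpha k^*(z)\,dz=\mu|\xi|^\alpha .\tag{13}$$

In particular, the leading bias coefficient of LPS is $\mu\,\Delta^rf$.

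For $F\in\mathcal C^r[0,\infty)$ of polynomial growth, let

$$\mathcal L(F)=F(0)-\int F(|z|^2)\,k^*(z)\,dz .$$

Let $F_0$ be the least squares polynomial of degree at most $r-1$ for $F$, under the law of $|z|^2$ with $z\sim k$. Then $\mathcal L(F)=(F-F_0)(0)$.

The residual $F-F_0$ is orthogonal to all polynomials of degree below $r$. So it either changes sign $r$ times or vanishes almost surely. In both cases it has distinct zeros $t_1,\dots,t_r>0$. The interpolation remainder formula gives, for some $t'\ge0$,

$$\mathcal L(F)=\frac{F^{(r)}(t')}{r!}\prod_{i=1}^r(-t_i).$$

Taking $F(t)=t^r$ and averaging (13) over $\xi\in\mathbb S^{d-1}$ shows that $\mu\ne0$. The formula also shows that $(-1)^r\mathcal L(F)\ge0$ whenever $F^{(r)}\ge0$. Applying this to $\sup|F^{(r)}|\,t^r/r!\pm F$ yields

$$|\mathcal L(F)|\le\sup|F^{(r)}|\,\frac{|\mathcal L(t^r)|}{r!}.\tag{14}$$

Now take
$$F(t)=\int_{\mathbb S^{d-1}}\cos(\sqrt t\,\xi\cdot u)\,du={}_0F_1\big(;\tfrac d2;-\tfrac{t|\xi|^2}4\big).$$
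Its $r$-th derivative is $F^{(r)}(0)$ times the same spherical mean in dimension $d+2r$. Hence $\sup|F^{(r)}|=|F^{(r)}(0)|$. Moreover, $F^{(r)}(0)|z|^{2r}/r!$ is the spherical mean of $(-1)^r(\xi\cdot z)^\alpha/\alpha!$. By (13) and (14),

$$|1-\mathcal Fk^*(\xi)|\le|\mu|\,|\xi|^\alpha\qquad\text{for all }\xi.$$

Plancherel's identity now gives

$$R_Q\ \ge\ \frac1{(2\pi)^d}\int(1-|\mu||\xi|^\alpha)_+^2\,d\xi=V_2\,|\mu|^{-d/\alpha}.$$

Equality would force $\mathcal Fk^*=(1-|\mu||\xi|^\alpha)_+$. This function is not differentiable everywhere, whereas $k^*$ has a finite first moment. Thus $\varrho<1$. ∎

## Appendix C. An Example with Zero-Bias Bandwidths

*Proof of Proposition 11.* Fix $\tau\in(0,1)$. For $\eta\in(0,1)$, let

$$p=\eta+(1-\eta)\tau^{-1}1_{[0,\tau]}\quad\text{on }[0,1],$$

and let $x_i$ be the $i/n$ quantile of $p$. The empirical average of a function of bounded variation then differs from its $p$-integral by at most its variation divided by $n$.

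Fix $x$ and $\sigma$. The residual of the weighted least squares fit to $z^{Q+1}$ is the monic orthogonal polynomial of degree $Q+1$ for the weights $k((x_i-x)/\sigma)$. The bias at $x$ vanishes exactly when $x$ is one of its zeros. These zeros are real and simple. Let $r_n(x,\sigma)$ be the largest.

On compact intervals of positive $\sigma$ and for large $n$, $r_n$ is continuous in $\sigma$. It converges to the largest zero $r(x,\sigma)$ for the weight $p(z)k((z-x)/\sigma)$.

As $\eta\to0$ and $\sigma\to\infty$, this weight tends uniformly to a multiple of $1_{[0,\tau]}$, whose orthogonal polynomials have all their zeros in $(0,\tau)$. We can thus fix $\eta$ and $\sigma_1>1$ such that $r(x,\sigma_1)<\tau$ for all $x\in[0,1]$.

Let $x\in(\tau,1)$ and $0<\sigma_0<\min(x-\tau,1-x)$. At bandwidth $\sigma_0$ the weight is symmetric about $x$, so $r(x,\sigma_0)>x$. For large $n$, the intermediate value theorem gives a bandwidth in $[\sigma_0,\sigma_1]$ with zero bias. The moment matrices are uniformly invertible on this interval, so the variance is $O(1/n)$. Hence

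$$n^\gamma\inf_\sigma{\rm MSE}_Q(x,\sigma\,|\,\boldsymbol X_n)\to0\qquad\text{for every }x\in(\tau,1).$$

Now take $\sigma=h_n$. The normalized moment matrices differ from their integral versions by $O(1/(nh_n))$. Since $p$ is bounded above and below, $n^\gamma{\rm MSE}_Q(x,h_n\,|\,\boldsymbol X_n)$ is bounded uniformly in $x\in[0,1]$ and large $n$. For $x\in(0,\tau)$, it converges to

$$(\alpha!\,\mu)^2+R_Q/p(x)\ \le\ (\alpha!\,\mu)^2+R_Q .$$

By the reverse Fatou lemma,

$$\limsup_{n\to\infty}n^\gamma\,{\rm MISE}_Q(q\,|\,\boldsymbol X_n)\le\big[(\alpha!\,\mu)^2+R_Q\big]\,\tau .$$

Since $\tau$ was arbitrary, the claim follows. ∎
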